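# Universally adhesive polymatroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extension of a polymatroid is *universal* if it is adhesive with every other extension of the same polymatroid. It is shown that a one-point extension is universal if and only if its ranks are given by a *rule*: a monotone Lipschitz function of conditional ranks which has diminishing increments. Extensions by several points are characterized similarly. In general the criterion is not a finite test, but it is made explicit for one-point extensions of sunflowers whose core and petals have positive rank. Over a two-element polymatroid which is not flat-modular it reduces to a single inequality, and no fixed bound on the size of the other extension suffices to enforce this inequality. A three-element example shows that concave rules, which include principal extensions and time sharing, do not give all universal extensions.

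*Keywords:* polymatroid, adhesive polymatroid, amalgam, one-point extension, principal extension

*Classification:* 05B35, 94A15, 52B12

## 1. Preliminaries

A *polymatroid* $(f,N)$ is a real-valued, non-decreasing, submodular function on the subsets of a finite set $N$ with $f(\emptyset)=0$. Unions are written by juxtaposition, and elements are identified with singletons. For arbitrary, not necessarily disjoint, subsets put
$$f(I|K)=f(IK)-f(K),\qquad f(I,J|K)=f(I|K)-f(I|JK),$$
and $f(I,J)=f(I,J|\emptyset)$. A function vanishing at $\emptyset$ is a polymatroid exactly when the *basic inequalities* $f(i|K)\ge0$ and $f(i,j|K)\ge0$ hold for distinct $i,j\notin K$. The polymatroid $\mathbf r_A$ takes the value 1 on sets meeting $A$, and 0 elsewhere.

A *flat* is a set to which no element can be added without increasing the rank, and $\bar A$ is the smallest flat containing $A$. Two sets form a *modular pair* if submodularity holds for them with equality. A polymatroid is *flat-modular* if any two of its flats form a modular pair.

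### 1.1. Universal extensions

Fix a polymatroid $(h,M)$, and let $M,X,Y$ be disjoint finite sets. Extensions $(f_X,MX)$ and $(f_Y,MY)$ of $h$ have an *amalgam* if some polymatroid $g$ on $MXY$ extends both. They are *adhesive* if $g$ can be chosen with $g(X,Y|M)=0$. This notion is due to Matúš [9].

The case $Y=\{y\}$ was studied by Csirmaz [4]. He proved that $f_X$ and $f_y$ are adhesive if and only if $f_X$ has an amalgam with the *tightening* $f_y-f_y(y|M)\mathbf r_y$, and he determined the adhesive pairs on five elements. We describe $f_y$ by the excess function of its tightening,
$$e(A)=f_y(y|A)-f_y(y|M)=f_y(y,M|A),\qquad A\subseteq M,$$
which will simply be called the *excess* of $f_y$.

In those results both extensions are given. Here only one of them is. Call $f_Y$ *universally adhesive*, or *universal*, if it is adhesive with every extension $f_X$ of $h$. Our question is: *which extensions are universal?*

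Information and rank inequalities are usually proved by adding auxiliary elements with prescribed ranks, see [1]. The universal extensions are exactly those whose addition, independently over $M$, puts no constraint on the surrounding polymatroid.

The question does not seem to have been considered, but known results give examples on both sides.

- Any two extensions of a flat-modular polymatroid have an amalgam [4, 9], so all of its one-point extensions are universal.
- A *principal extension*, given by $e(A)=\min\{t,h(K|A)\}$, is universal because the same formula works in every larger polymatroid [7, 10].
- If $h$ has a non-principal modular cut, then some one-point extension has no amalgam with a suitable Ingleton-violating extension [5]. For matroids see also [6].

A related problem for strings and random variables, namely how few one-point extensions a pair can have, is treated in [3, 11].

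Theorems 6 and 7 answer the question for every $h$: an extension is universal only if a single formula glues it to all other extensions. Section 3 derives necessary conditions from this. Section 4 gives explicit criteria for sunflowers, including two-element polymatroids. For general $h$ the criterion asks for a function on a polytope, and the following is left open.

**Problem 1.** Do the excess functions of the universal one-point extensions of a fixed polymatroid always form a polytope?

### 1.2. Types and rules

Let $p,q$ be functions on the subsets of $M$ which vanish at $\emptyset$. Write $p\le q$ for the pointwise order, and $p\preceq q$ if $q-p$ is non-decreasing. The second relation implies the first. The largest value of $q$ is denoted by $\max q$; it is never negative.

A *type* is a polymatroid $q$ on $M$ with $q\preceq h$. Types form a polytope $P$ containing $0$ and $h$. If $(f,MX)$ extends $h$ and $A\subseteq MX$, then
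$$q_A:\ B\mapsto f(B|A),\qquad B\subseteq M,$$
is a type, called the *type of $A$*. If $A\subseteq A'$, then $q_{A'}\preceq q_A$. The type of a subset $A$ of $M$ depends on $h$ only, and is denoted by $h_A$. Thus $h_\emptyset=h$ and $h_M=0$.

A *rule* is a function $E:P\to\mathbf R$ with $E(0)=0$ such that

- **(R1)** $E(q)-E(p)\le\max(q-p)$ for all $p,q\in P$;
- **(R2)** $E(p)+E(p+d+d')\le E(p+d)+E(p+d')$ whenever $d,d'\succeq0$ and the four arguments are in $P$.

By (R1) a rule is Lipschitz, non-negative, and non-decreasing in the pointwise order. With the positive orthant in place of the cone $\{d\succeq 0\}$, condition (R2) says that $-E$ is ultramodular [8]. Functions of that kind are known to produce new submodular functions by composition [2].

**Example 1.** *Let $\mu$ be a probability distribution on the subsets of $M$, let $c$ be a polymatroid on $M$, and let $t\ge0$. Then*
$$E_0(q)=\min_{T\subseteq M}\Big\{\sum_B\mu(B)\,q(BT)+c(M-T)\Big\}$$
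*and $\min\{t,E_0\}$ are concave rules.*

*Proof.* Both functions are minima of affine functions satisfying (R1), so they are concave and satisfy (R1). Taking $T=M$ shows $E_0(0)=0$.

For (R2) let $T$ and $T'$ give the minimum at $p+d$ and at $p+d'$. Use $T\cup T'$ at $p$, and $T\cap T'$ at $p+d+d'$. The inequality follows as $p$ and $c$ are submodular and $d,d'$ are non-decreasing. The two values on the right of (R2) lie between the two on the left, so (R2) is preserved by the concave non-decreasing map $x\mapsto\min\{t,x\}$. ∎

When $c=0$, the rule $E_0$ is the linear function $\langle\mu,q\rangle=\sum_B\mu(B)q(B)$, called *time sharing*. If, in addition, $\mu$ is concentrated on one set, then $\min\{t,E_0\}$ is the formula of a principal extension. The minimum over $T$ is a form of convolution [7].

Let $V$ be the linear span of $P$. The derivative in the direction $d\in V$ is denoted by $\partial_d$.

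**Lemma 2.** *Every rule is the uniform limit on $P$ of functions $E_\varepsilon$ which are smooth on a neighborhood of $P$ in $V$ and satisfy*
$$\partial_dE_\varepsilon\le\max d\ \ \text{ for all } d\in V,\qquad \partial_d\partial_{d'}E_\varepsilon\le0\ \ \text{ for } d,d'\in V,\ d,d'\succeq0. \tag{1}$$

*Proof.* Assume $V\ne\{0\}$. As $0\in P$, the interior of $P$ in $V$ is not empty. Let $z$ be a random point with a smooth density supported on a compact subset of this interior. Let $E_\varepsilon(q)$ be the expectation of $E((1-\varepsilon)q+\varepsilon z)$. This function is defined and smooth near $P$, and inherits (R1) and (R2), which give (1). The convergence is uniform since $E$ is Lipschitz. ∎

A *square* is a quadruple $(q_0,q_1,q_2,q_3)$ of types with $q_0\preceq q_1\preceq q_3$ and $q_0\preceq q_2\preceq q_3$. Its *defect* is
$$\delta=\max(q_0+q_3-q_1-q_2).$$
Clearly $0\le\delta\le h(M)$.

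**Lemma 3.** *A function $E:P\to\mathbf R$ with $E(0)=0$ is a rule if and only if every square satisfies*
$$E(q_0)\le E(q_3)\quad\text{and}\quad E(q_0)+E(q_3)-E(q_1)-E(q_2)\le\delta. \tag{2}$$

*Proof.* Let $E$ be a rule. The first inequality follows from (R1). For $s,t\in[0,1]$ put
$$q(s,t)=(1-s)(1-t)\,q_0+s(1-t)\,q_1+(1-s)t\,q_2+st\,q_3\in P.$$
Both first partial derivatives of $q(s,t)$ are $\succeq0$, and its mixed derivative is $q_0+q_3-q_1-q_2$. By (1) and the chain rule, the mixed derivative of $E_\varepsilon(q(s,t))$ is at most $\delta$. Integrating over $[0,1]^2$ and letting $\varepsilon\to0$ gives the second inequality.

Conversely, assume (2). The four points in (R2) form a square with defect zero, so (R2) holds. The square $(p,p,p,q)$ gives
$$0\le E(q)-E(p)\le q(M)-p(M)\qquad\text{when } p\preceq q. \tag{3}$$

To prove (R1), let $p,q\in P$ be arbitrary and put $m=\max(q-p)$. Fix $0<\lambda<1$ and integers $k\ge1$ and $n\ge(k+1)/(1-\lambda)$. For $0\le i\le n$ and $0\le j\le k+1$ let
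$$p_{i,j}=\lambda p+\frac{i\lambda}{n}(q-p)+\frac jn\,p,\qquad E_{i,j}=E(p_{i,j}).$$
These points are convex combinations of $0$, $p$ and $q$, so they are in $P$. Moreover
$$p_{i+1,j+1}-p_{i,j}=(\lambda q+(1-\lambda)p)/n\succeq0.$$
Thus $(p_{i,j-1},p_{i,j},p_{i,j},p_{i+1,j+1})$ is a square. Its defect is $\lambda m/n$, and (2) yields
$$E_{i+1,j+1}-E_{i,j+1}\le\frac mn+(E_{i,j}-E_{i,j-1})-(E_{i,j+1}-E_{i,j}).$$
Sum this over $0\le i<n$ and $1\le j\le k$. By (3) we have $E_{i,1}-E_{i,0}\le p(M)/n$ and $E_{i,k+1}\ge E_{i,k}$, hence
$$\sum_{j=1}^k\,(E_{n,j+1}-E_{0,j+1})\le km+p(M).$$
Let $n\to\infty$. By (3) each summand tends to $E(\lambda q)-E(\lambda p)$, so this difference is at most $m+p(M)/k$. Finally let $k\to\infty$ and $\lambda\to1$, using (3) once more. ∎

## 2. Adhesivity versus rules

Lemma 4 shows that a rule can be applied in any extension of $h$. For the converse, Lemma 5 places finitely many squares in a single extension, in such a way that points added independently over $M$ cannot distinguish corners of equal type. The characterization then follows by compactness.

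**Lemma 4.** *Let $E$ be a rule, $\lambda\ge0$, and let $(f,MX)$ extend $h$. Then*
$$g(A)=f(A),\qquad g(Ay)=f(A)+\lambda+E(q_A),\qquad A\subseteq MX,$$
*defines a polymatroid on $MXy$ with $g(X,y|M)=0$.*

*Proof.* The value $g(y|A)=\lambda+E(q_A)$ is non-negative and non-increasing in $A$, and it equals $\lambda$ when $A\supseteq M$. It remains to check $g(i|Ay)\ge0$ and $g(i,j|Ay)\ge0$ for $i,j\in MX$.

The first inequality follows from (R1), as
$$q_A(B)-q_{Ai}(B)=f(i,B|A)\le f(i|A).$$
For the second, consider the square $(q_{Aij},q_{Ai},q_{Aj},q_A)$. Its defect is the maximum of $f(i,j|A)-f(i,j|AB)$ over $B\subseteq M$, which is at most $f(i,j|A)$. By Lemma 3,
$$g(i,j|Ay)=f(i,j|A)+E(q_{Ai})+E(q_{Aj})-E(q_A)-E(q_{Aij})\ge0.\qquad∎$$

**Lemma 5.** *Let $\mathcal S$ be a finite set of squares, and let $Q$ be the set of types occurring in them. There is an extension $(f,MX)$ of $h$, and there are elements $t_q\in X$ for $q\in Q$, with the following property. If the polymatroid $g$ on $MXY$ extends $f$ and $g(X,Y|M)=0$, then the functions $G_J(q)=g(J|t_q)$, $J\subseteq Y$, satisfy*

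1. *$G_J(h_A)=g(J|A)$ whenever $A\subseteq M$ and $h_A\in Q$;*
2. *$G_J(q_0)+G_J(q_3)-G_J(q_1)-G_J(q_2)\le\delta$ for each square in $\mathcal S$;*
3. *$(G_{J'}-G_J)(q_0)\le(G_{J'}-G_J)(q_3)$ for each square in $\mathcal S$ and all $J\subseteq J'\subseteq Y$.*

*Proof.* As in [5], the extension is defined through a ranked lattice. The lattice $\mathcal L$ has a bottom $\hat0$, a top $\hat1$, and an atom $t_q$ for each $q\in Q$. For every square $(q_0,q_1,q_2,q_3)\in\mathcal S$ it has twelve further elements, used for this square only:

- $x_0,x_1,x_2,x_3$, ordered by $x_3<x_1<x_0$ and $x_3<x_2<x_0$;
- atoms $u_i$ with $u_i<x_i$, for $0\le i\le3$;
- elements $v_i$ with $u_i<v_i$ and $t_{q_i}<v_i$, for $0\le i\le3$.

There are no other relations except those forced by transitivity. Call the sets $\{x_0,x_1,x_2,x_3\}$ and the singletons $\{v_i\}$ *blocks*. Elements of different blocks are incomparable and have at most one atom below both, while $x_1\wedge x_2=x_3$. Thus all meets exist, and $\mathcal L$ is a lattice.

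Put $R=2h(M)$. Assign a number $\rho(k)$ and a type $\tau_k$ to each $k\in\mathcal L$ as follows, where $\delta$ is the defect of the square in question.

| $k$ | $\hat0$ | $t_q$ | $u_i$ | $v_i$ | $x_3$ | $x_1$ | $x_2$ | $x_0$ | $\hat1$ |
|---|---|---|---|---|---|---|---|---|---|
| $\rho(k)$ | $0$ | $8R$ | $8R$ | $12R$ | $12R$ | $13R$ | $13R$ | $14R-\delta$ | $15R$ |
| $\tau_k$ | $h$ | $q$ | $q_i$ | $q_i$ | $q_3$ | $q_1$ | $q_2$ | $q_0$ | $0$ |

Observe that $k\le l$ implies $\tau_l\preceq\tau_k$. On the product lattice $\mathcal L\times2^M$ define
$$\varphi(k,B)=\rho(k)+\tau_k(B).$$
This function is non-decreasing, because $\rho(l)-\rho(k)\ge h(M)$ when $k<l$. To see that it is submodular, take two points $(k,B)$ and $(l,C)$, and distinguish three cases.

*Case 1: $k$ and $l$ are comparable,* say $k\le l$. The required inequality follows from
$$\tau_k(B)-\tau_k(B\cap C)\ge\tau_l(B)-\tau_l(B\cap C)\ge\tau_l(BC)-\tau_l(C).$$

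*Case 2: $\{k,l\}=\{x_1,x_2\}$ within one block.* The product of this block and $2^M$ is a Boolean lattice, so it is enough to check its two-dimensional faces. Those not covered by Case 1 have $B=C$. There the inequality reads $\delta\ge(q_0+q_3-q_1-q_2)(B)$, which holds by the definition of the defect.

*Case 3: any other incomparable pair.* We claim that
$$\rho(k)+\rho(l)-\rho(k\wedge l)-\rho(k\vee l)\ge R.$$
If $k$ or $l$ is an atom, then the meet is $\hat0$, and the left side is at least $16R-15R$. Otherwise $k$ and $l$ are in different blocks, and it is at least $24R-8R-15R$. The four terms coming from $\tau$ contribute at least $-2h(M)=-R$, so submodularity holds.

Let $X=\mathcal L-\{\hat0\}$, and for $S\subseteq X$, $B\subseteq M$ put $f(SB)=\varphi(\bigvee S,B)$. As $\varphi$ is non-decreasing and submodular, $f$ is a polymatroid. It extends $h$, and the type of $S$ is $\tau_{\bigvee S}$. Also $f(k|S)=0$ whenever $k\le\bigvee S$.

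Now let $g$ be as in the statement. If $A\subseteq A'\subseteq MX$ have the same type, then $g(M,A'|A)=0$. Consequently
$$0\le g(J|A)-g(J|A')\le g(JM,A'|A)=g(M,A'|A)+g(J,A'|MA)=0. \tag{4}$$
If $q=h_A$, then $A$, $t_q$ and $At_q$ have the same type, and (4) gives claim 1.

Neighbors in the sequence $t_{q_i},v_i,u_i,x_i$ are comparable and have the same type, which is also the type of their union. Thus (4) gives $G_J(q_i)=g(J|x_i)$.

The element $x_3$ is spanned by each of $x_1$ and $x_2$, and $x_0$ is spanned by $x_1x_2$. Therefore
$$g(x_0J)+g(x_3J)\le g(x_1J)+g(x_2J).$$
Since $f(x_1)+f(x_2)-f(x_0)-f(x_3)=\delta$, this is claim 2. Claim 3 says $g(J'|Jx_0)\le g(J'|Jx_3)$, which holds as $x_0$ spans $x_3$. ∎

**Theorem 6.** *A one-point extension $f_y$ of $h$ with excess $e$ is universal if and only if there is a rule $E$ such that $e(A)=E(h_A)$ for all $A\subseteq M$.*

*Proof.* If there is such a rule, apply Lemma 4 with $\lambda=f_y(y|M)$.

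Conversely, let $f_y$ be universal. Consider the following conditions on a point $E$ of the compact product space $[0,h(M)]^P$: the equalities $E(h_A)=e(A)$, and the inequalities (2) for all squares. Each condition defines a closed set, so it suffices to satisfy finitely many of them at a time.

Let $\mathcal S$ be a finite set of squares containing $(h_A,h_A,h_A,h_A)$ for every $A\subseteq M$. Take $f$ from Lemma 5, and let $g$ be an adhesive extension of $f$ and $f_y$. For $q\in Q$ put
$$E(q)=g(y|t_q)-g(y|M)=g(y,M|t_q)\in[0,h(M)],$$
and let $E$ be zero elsewhere. Claim 1 of Lemma 5 gives $E(h_A)=e(A)$. Claim 2, together with claim 3 for $J=\emptyset$ and $J'=\{y\}$, gives (2) for the squares in $\mathcal S$.

By compactness some $E$ satisfies all conditions. As $E(0)=e(M)=0$, it is a rule by Lemma 3. ∎

The construction in Lemma 4 commutes with restriction. Thus if $f_y$ is universal, then its adhesive extension with any $f_X$ can be chosen to be a universal extension of $f_X$.

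The same proof handles several points.

**Theorem 7.** *An extension $f_Y$ of $h$ is universal if and only if there are rules $E_J$, $J\subseteq Y$, such that*

1. *$E_J(h_A)=f_Y(J,M|A)$ for all $A\subseteq M$;*
2. *$J\mapsto f_Y(J|M)+E_J(q)$ is a polymatroid on $Y$ for every type $q$;*
3. *$E_{J'}-E_J$ is non-decreasing with respect to $\preceq$ whenever $J\subseteq J'$.*

*Proof.* Given the rules and an extension $f_X$, put
$$g(AJ)=f_X(A)+f_Y(J|M)+E_J(q_A),\qquad A\subseteq MX,\ J\subseteq Y.$$
This function extends $f_X$ and $f_Y$, and $g(X,Y|M)=0$. The basic inequalities hold by Lemma 4 when $i,j\in MX$, by condition 2 when $i,j\in Y$, and by condition 3 when $i\in MX$ and $j\in Y$.

For the converse repeat the compactness argument with the tuple of functions $E_J(q)=g(J|t_q)-g(J|M)$. Conditions 2 and 3 are families of closed conditions, each involving one or two types. On $Q$ condition 2 holds as $J\mapsto g(J|t_q)$ is a polymatroid. Condition 3 for $p\preceq q$ is claim 3 of Lemma 5 for the square $(p,p,p,q)$. ∎

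## 3. Time sharing and locality

The gradient of a smoothed rule is a probability distribution on the subsets of $M$. Lemma 8 uses this to compare an arbitrary rule with time sharing, and Corollary 9 turns the comparison into linear inequalities. Lemma 10 says that a point spanned by a flat depends only on that flat.

**Lemma 8.** *Let $E$ be a rule, and let $p\preceq q$ be types. There is a probability distribution $\mu$ on the subsets of $M$ such that $\langle\mu,q-p\rangle=E(q)-E(p)$, and*
$$\langle\mu,q'-p'\rangle\le E(q')-E(p')$$
*for all types $p'\preceq q'$ with $p'\preceq p$ and $q'\preceq q$.*

*Proof.* By (1) the linear functional
$$d\mapsto\int_0^1\partial_dE_\varepsilon\big((1-t)p+tq\big)\,dt$$
on $V$ is bounded above by $\max d$. By the Hahn–Banach theorem it extends, with the same bound, to all real functions on $2^M$. Such a functional is the expectation with respect to a probability distribution $\mu_\varepsilon$. Clearly $\langle\mu_\varepsilon,q-p\rangle=E_\varepsilon(q)-E_\varepsilon(p)$.

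Let $d=q'-p'\succeq0$. We have $(1-t)p'+tq'\preceq(1-t)p+tq$, so by (1) the derivative $\partial_dE_\varepsilon$ is at least as large at the first point as at the second. Integration gives $\langle\mu_\varepsilon,d\rangle\le E_\varepsilon(q')-E_\varepsilon(p')$. Let $\mu$ be a limit point of $\mu_\varepsilon$ as $\varepsilon\to0$. ∎

**Corollary 9.** *Let $e$ be the excess of a universal one-point extension. There is a distribution $\mu$ with $e(\emptyset)=\langle\mu,h\rangle$ and $e(A)\ge\langle\mu,h_A\rangle$ for all $A\subseteq M$. Consequently, for non-negative coefficients $c_A$,*
$$h(B)\le\sum_A c_A\,h(B|A)\ \text{ for all } B\subseteq M\qquad\text{implies}\qquad e(\emptyset)\le\sum_A c_A\,e(A).$$

*Proof.* Use Theorem 6 and Lemma 8 with $p=p'=0$, $q=h$ and $q'=h_A$. Then average the assumed inequalities with respect to $\mu$. ∎

**Lemma 10.** *Let $E$ be a rule, and let $K$ be a flat of $h$ with $E(h_K)=0$. If the types $p,q$ satisfy $p(B)\le q(B)$ for all $B\subseteq K$, then $E(p)\le E(q)$.*

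*Proof.* Since $h_K(B)>0$ when $B\not\subseteq K$, there is a $C>0$ with $p-q\le Ch_K$. Fix $0<\lambda<1$ and an integer $n\ge C/(1-\lambda)$. Put $d=(C/n)h_K$ and $s_i=\lambda\big(q+\frac in(p-q)\big)$ for $0\le i\le n$. Then $d$, $s_i$ and $s_i+d$ are types, $E(d)=0$, and $s_{i+1}\le s_i+d$. By (R1) and (R2),
$$E(s_{i+1})\le E(s_i+d)\le E(s_i)+E(d)=E(s_i).$$
Thus $E(\lambda p)\le E(\lambda q)$. Let $\lambda\to1$. ∎

## 4. Extensions of sunflowers

The polymatroid $h$ is a *sunflower* if $|M|\ge2$ and
$$h=\beta\,\mathbf r_M+\sum_{i\in M}\alpha_i\,\mathbf r_i\qquad\text{with }\beta>0\text{ and all }\alpha_i>0.$$
Here $\beta$ is the rank of the core and the $\alpha_i$ are the ranks of the petals. Theorem 11 describes the universal one-point extensions of sunflowers. A two-element polymatroid is either flat-modular or a sunflower, so this settles the two-element case. The section ends with two examples.

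**Theorem 11.** *Let $f_y$ be a one-point extension of a sunflower, with excess $e$. Put*
$$\gamma=\min_{i\ne j}\,\{e(i)+e(j)-e(ij)\}.$$
*Then $f_y$ is universal if and only if $e(i)\le\gamma$ for all $i\in M$, and*
$$e(\emptyset)\le\gamma+\beta\sum_{i\in M}\frac{\gamma-e(i)}{\alpha_i}. \tag{5}$$

*Proof.* For non-empty $A$ we have $h_A=\sum_{i\notin A}\alpha_i\mathbf r_i$. The function $w=\sum_i\alpha_i\mathbf r_i$ is also a type, and $h_i\preceq w\preceq h$.

Suppose $f_y$ is given by the rule $E$. Monotonicity, and (R2) with $p=h_{ij}$, $d=\alpha_i\mathbf r_i$, $d'=\alpha_j\mathbf r_j$, show that $e(i)\le E(w)\le\gamma$. Take $\mu$ from Lemma 8 for the pair $w\preceq h$, and use it with $p'=h_i$, $q'=w$. This gives
$$e(\emptyset)-E(w)=\beta\langle\mu,\mathbf r_M\rangle\le\beta\sum_i\langle\mu,\mathbf r_i\rangle\le\beta\sum_i\frac{E(w)-e(i)}{\alpha_i},$$
and (5) follows.

For the converse we build a rule as in Example 1. Put $b(S)=e(M-S)$ for $S\ne M$, and $b(M)=\gamma$. This function is non-decreasing by the assumption $e(i)\le\gamma$. It is also submodular. Indeed, if $A=M-Sij$ is not empty, then $h(i,j|A)=0$, and so $b(i,j|S)=f_y(i,j|Ay)\ge0$. If $A$ is empty, then $b(i,j|S)\ge0$ by the choice of $\gamma$.

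Let $m_i=\gamma-e(i)=b(i|M-i)$. Then
$$0\le m_i\le b(i)=f_y(y,i|M-i)\le\alpha_i.$$
Every increment $b(i|S)$ with $i\notin S$ is at least $m_i$. Hence $c=b-\sum_im_i\mathbf r_i$ is a polymatroid, and $c(i)\le\alpha_i-m_i$. In particular, for all $S,T\subseteq M$,
$$\sum_{i\in S}m_i+\sum_{i\in S\cap T}(\alpha_i-m_i)+c(M-T)\ \ge\ b(S), \tag{6}$$
with equality when $T=M-S$.

Place arcs of length $m_i/\alpha_i$ one after the other around a circle of circumference 1. Let $\mu$ be the distribution of the set of indices whose arcs contain a uniformly chosen point. Then
$$\langle\mu,\mathbf r_i\rangle=m_i/\alpha_i,\qquad\langle\mu,\mathbf r_M\rangle=\sigma:=\min\Big\{1,\sum_im_i/\alpha_i\Big\}.$$
Let $E_0$ be the rule of Example 1 for this $\mu$ and $c$.

At $q=h_A$ with $A\ne\emptyset$, the expression minimized in $E_0$ is the left side of (6) with $S=M-A$. Thus $E_0(h_A)=b(M-A)=e(A)$.

At $q=h$ the expression is at least $\beta\sigma$ plus the left side of (6) with $S=M$. Thus $E_0(h)\ge\gamma+\beta\sigma$. The inequalities $f_y(i,j|y)\ge0$ give $e(\emptyset)\le\gamma+\beta$, which together with (5) shows $E_0(h)\ge e(\emptyset)$.

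As $e(A)\le e(\emptyset)$, the rule $\min\{e(\emptyset),E_0\}$ takes the value $e(A)$ at every $h_A$. By Theorem 6, $f_y$ is universal. ∎

**Corollary 12.** *Let $h$ be a polymatroid on $ab$ such that $h(a,b)$, $h(a|b)$ and $h(b|a)$ are positive. A one-point extension $f_y$ is universal if and only if*
$$\frac{f_y(a,b|y)}{h(a,b)}+\frac{f_y(a,y|b)}{h(a|b)}+\frac{f_y(b,y|a)}{h(b|a)}\ \ge\ 1. \tag{7}$$

*Proof.* Here $\beta=h(a,b)$, $\alpha_a=h(a|b)$, $\alpha_b=h(b|a)$, and $\gamma=e(a)+e(b)$. The conditions $e(i)\le\gamma$ hold trivially. Since $e(b)=f_y(a,y|b)$, $e(a)=f_y(b,y|a)$ and $f_y(a,b|y)=\beta+\gamma-e(\emptyset)$, inequality (5) is the same as (7). ∎

Two new points on one side and one on the other are enough to decide whether all extensions of a two-element polymatroid have amalgams [4, Section 4]. For deciding whether a given extension is universal there is no such bound.

**Corollary 13.** *For every $k$ there is a polymatroid on $ab$ with a one-point extension which is not universal, but is adhesive with every extension $f_X$ having $|X|\le k$.*

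*Proof.* Adding loops, we may take $|X|=k$. Adhesive pairs $(f_X,f_y)$ form a projection of a polyhedral cone, so they are described by finitely many linear inequalities which do not depend on $h$.

Fix $h$, and identify an extension having $f_y(y|ab)=0$ with the vector $e=(e(\emptyset),e(a),e(b))$. For fixed $f_X$ each inequality takes the form $\nu\cdot e\le\text{const}$, where $\nu$ comes from a finite list depending on $k$ only. Intersecting over all $f_X$ gives a polytope whose facet normals come from the same list.

Let $h(a|b)=h(b|a)=1$ and $h(a,b)=n$. Then (7) reads
$$e(\emptyset)\le(n+1)\big(e(a)+e(b)\big).$$
The vector $e$ describes a polymatroid when $0\le e(a),e(b)\le\min\{1,e(\emptyset)\}$ and $e(\emptyset)\le e(a)+e(b)+n$. At $e=((n+1)/2,\,1/4,\,1/4)$ these inequalities are strict, while (7) holds with equality. So (7) defines a facet of the three-dimensional polytope of universal extensions. For large $n$ its normal direction is not on the list, and then the two polytopes differ. ∎

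### 4.1. Examples

The rules used in Theorem 11 are concave. The first example shows that concavity cannot be required in Theorem 6.

**Example 14.** *Some polymatroid on three elements has a universal one-point extension which is not given by any concave rule.*

*Proof.* For any $h$, and elements $a,b\in M$ of positive rank, let
$$E(q)=\frac{h(b)\,q(a)+h(a)\,q(b)-q(a)\,q(b)}{h(a)+h(b)}.$$
On $P$ the two partial derivatives are non-negative and their sum is at most 1, so (R1) holds. The right side of (R2) exceeds the left side by
$$\frac{d(a)d'(b)+d(b)d'(a)}{h(a)+h(b)}\ge0.$$
Thus $E$ is a rule. The extension it gives in Lemma 4 multiplies mutual informations:
$$g(y,A)=\frac{f(a,A)\,f(b,A)}{f(a)+f(b)}.$$

Now let $h=\mathbf r_a+\mathbf r_b+\mathbf r_c+\mathbf r_{ac}+\mathbf r_{bc}$ on $abc$. The universal extension given by $E$ has
$$e(a)=e(b)=1,\qquad e(c)=3/4,\qquad e(ab)=0.$$
The set $ab$ is a flat. Both $h_c$ and $(h_a+h_b)/2$ take the values $1,1,2$ at $a,b,ab$. By Lemma 10 every rule giving this extension has the value $3/4$ at $(h_a+h_b)/2$. As its value is 1 at both $h_a$ and $h_b$, it is not concave. ∎

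The *modular cut* of a one-point extension is the collection of flats on which its excess vanishes. The obstruction in [5] needs a non-principal cut, that is, one with no smallest member. Lemma 10 gives an obstruction of a different kind.

**Example 15.** *Every matroid which is not flat-modular has a one-point polymatroid extension whose modular cut is principal, and which is not universal.*

*Proof.* Choose a non-modular pair of flats $K,L$ for which $r=h(K|C)$ is minimal, where $C=K\cap L$. Then $1\le h(K|L)<r$. Fix $p\in K-C$.

We first show $r=2$. Suppose $r\ge3$, and let $L'$ be the closure of $Lp$. If $h(K\cap L'|C)=1$, then $K,L'$ is a non-modular pair with value $r-1$. Otherwise take a flat $K'$ between $C$ and $K\cap L'$ with $h(K'|C)=2$; then $K',L$ is a non-modular pair with value 2. Both cases contradict minimality. So $r=2$ and $h(K|L)=1$.

For small $\varepsilon>0$ put
$$e(A)=\begin{cases}\varepsilon\,h(K|A)&\text{if }\bar A\cap K\text{ is }C\text{ or }K,\\ 2\varepsilon&\text{otherwise.}\end{cases}$$
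If $e(A)=\varepsilon$, then $A$ together with any element of $K-C$ spans $K$. Hence the sets with $e(A)<2\varepsilon$ are closed upward, and $e$ is non-increasing.

Next, $e$ is submodular on every modular pair $A,A'$. If $e(A)$ or $e(A')$ is $2\varepsilon$, this follows from monotonicity. Otherwise note that the closure of $A\cap A'$ is $\bar A\cap\bar A'$, which meets $K$ in $C$ or in $K$. Thus $e=\varepsilon\,h(K|\cdot)$ on all four sets involved, and this function is submodular on modular pairs.

Since $e(A)$ depends on $\bar A$ only, $h+e$ is non-decreasing and submodular for small $\varepsilon$. So $e$ is the excess of a one-point extension, and its modular cut consists of the flats containing $K$.

For $B\subseteq K$ we have $h(B|Cp)\le h(B|L)$. Indeed, both sides vanish when $B\subseteq C$; otherwise the right side is 1 and the left side is at most 1. If the extension were universal, Theorem 6 and Lemma 10 would give $2\varepsilon=e(Cp)\le e(L)=\varepsilon$, a contradiction. ∎

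## References

[1] M. Bamiloshin, O. Farràs, C. Padró: A note on extension properties and representations of matroids. arXiv:2306.15085.

[2] J. Bilmes, W. Bai: Deep submodular functions. arXiv:1701.08939.

[3] A. Chernov, An. Muchnik, A. Romashchenko, A. Shen, N. Vereshchagin: Upper semi-lattice of binary strings with the relation "$x$ is simple conditional to $y$". *Theoret. Comput. Sci.* 271 (2002), 69–95.

[4] L. Csirmaz: One-adhesive polymatroids. arXiv:1904.07565.

[5] L. Csirmaz: Sticky matroids and convolution. arXiv:1909.02353.

[6] W. Hochstättler, M. Wilhelmi: Sticky matroids and Kantor's conjecture. *Algebra Universalis* 80 (2019), article 12.

[7] L. Lovász: Submodular functions and convexity. In: *Mathematical Programming – The State of the Art*, Springer, Berlin 1983, 235–257.

[8] M. Marinacci, L. Montrucchio: Ultramodular functions. *Math. Oper. Res.* 30 (2005), 311–332.

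[9] F. Matúš: Adhesivity of polymatroids. *Discrete Math.* 307 (2007), 2464–2477.

[10] F. Matúš, L. Csirmaz: Entropy region and convolution. *IEEE Trans. Inform. Theory* 62 (2016), 6007–6018.

[11] R. Matveev, A. Romashchenko: Beyond mutual information: extension profiles and shape functions of random variable pairs. arXiv:2606.23849.
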